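# The cost of specificity in catalytic networks, and when the coding cascade collapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cell pays free energy to match its response to its environment. When this price is modelled by mutual information, the optimal code grows through a cascade, one response at a time. We replace the model price by the entropy production of the machinery, and optimize over the machinery itself. We allow all finite Markov reaction networks on which an environment, redrawn at Poisson times, acts only as a catalyst, changing rates by at most a fixed factor $\Lambda$. We obtain an exact variational formula for the best payoff, a sharp strengthening of the second law for sensors, and the cost in closed form for two environmental states. Our main result concerns $n$ nutrients with bounded diagonal benefits and finite-mean frequency weights, drawn from standard families in the three extreme value classes. For bounded laws with edge exponent $\beta\le1$, the coding transition point is of order $n^{1-1/\beta}$. In all the other cases it diverges as $\ln n$, and the onset of the cascade collapses: near the transition, every network that beats the constant response uses at least $n/(\ln n)^{O(1)}$ responses.

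## I. Introduction

Cells tailor their responses to their surroundings, and the regulation that does so consumes fuel. Das, Rao and Iyengar [1] studied the resulting tradeoff by charging each code a price proportional to the mutual information $I$ between environment and response. They found that responses are switched on one by one as information becomes cheaper. For $n$ nutrients they related the first switch, the coding transition, to extreme value statistics. They noted that $I$ only bounds the true cost from below, and left open which of their conclusions hold for molecular networks.

To answer this question one needs the least dissipation with which *any* network can produce a code. The general results available are lower bounds. Entropy production is at least the learning rate [2,3], and at least a multiple of $I$ [4]. Particular catalytic readouts have been analysed in detail [5,6]. The push–pull motif cannot reach the information bound for general inputs, even with multistep reactions [7]. There are also bounds on concentration estimates [8], on static response [9], on the efficiency of channels [10], and on a class of kinetic discrimination networks [11]. To our knowledge, none of these determines the optimum over all networks in a changing environment.

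We solve this problem for networks that the environment influences only through catalysis of finite specificity. Section III characterizes the optimum for every $n$ and computes it for $n=2$. Section IV turns to the coding transition. Mutual information weights each nutrient by its frequency, so that a rare nutrient is cheap to watch. We prove that a catalytic network gets no such discount. In a diverse environment, coding then typically pays only when many nutrients share one monitor.

Several of our tools have precedents. We describe a device by its posterior beliefs, as is standard in information economics [12]. The optimal two-state network resembles the countercurrent cascades of isotope separation [13]. The constant in Theorem 2 has the form of the Kedem–Caplan efficiency of linear response theory [14].

## II. Model

The environment has $n\ge2$ states $\alpha$, with frequencies $f_\alpha>0$. It is redrawn from $f$ at the times of a Poisson process of rate 1. We set $k_BT=1$ and fix a number $\Lambda=e^\Delta\in(1,\infty)$.

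A *network* is a finite connected graph, possibly with parallel edges. Its vertices $y$ are internal states, and each is assigned a response $i(y)$ from a finite list. An edge $e:y\to y'$ is a reversible reaction. In environment $\alpha$ its forward and backward rates are
$$\lambda_{e\alpha}k_e^+\quad\text{and}\quad\lambda_{e\alpha}k_e^-,\qquad k_e^\pm>0,\quad \lambda_e\in[1,\Lambda]^n .$$
Thus the environment lowers barriers by at most $\Delta$ and supplies no free energy. The size, topology, speed and fuel of the network are unrestricted.

Let $P_y=(P_{y\alpha})_\alpha$ be the stationary joint probabilities. Write $|P|=\sum_\alpha P_\alpha$, and write $\circ$ for the componentwise product. The *belief* in state $y$ is $\mu_y=P_y/|P_y|$. Brackets denote averages over $y$ with weights $|P_y|$, so $\langle\mu\rangle=f$.

Put $a_e=k_e^+P_y$ and $a'_e=k_e^-P_{y'}$. The vector of currents through $e$ is $J_e=\lambda_e\circ(a_e-a'_e)$. Stationarity means that
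$$\sum_{e\text{ into }y}J_e-\sum_{e\text{ out of }y}J_e=|P_y|(\mu_y-f).\tag{1}$$
The entropy production, which is also the rate of free energy consumption, is
$$\sigma=\sum_e(\mathbf 1\cdot J_e)\ln\frac{k_e^+}{k_e^-}=\sum_e(\mathbf 1\cdot J_e)\ln\frac{|a_e|}{|a'_e|}.\tag{2}$$
The two sums agree because the components of (1) add to zero.

We can also read these equations backwards. On a connected graph, choose positive vectors $P_y$ of total mass 1, and choose $\lambda_e$, $a_e\propto P_y$ and $a'_e\propto P_{y'}$ satisfying (1). These data define a network with stationary law $P$.

Response $i$ yields the benefit $E_{i\alpha}$ in environment $\alpha$. The mean benefit and the best payoff are
$$G=\sum_{y,\alpha}P_{y\alpha}E_{i(y)\alpha},\qquad F(\kappa)=\sup_{\rm networks}\,(G-\kappa^{-1}\sigma).$$
This is the problem of [1] with $\sigma$ in place of $I$. Below, $C$ denotes positive constants that depend only on $\Lambda$.

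## III. Analysis of the cost

### A. Potentials determine the payoff

Call $\Phi:\mathbb R_{>0}^n\to\mathbb R^n$ a *potential* if $\Phi(sP)=\Phi(P)+(\ln s)\mathbf 1$ for $s>0$, and
$$\sum_\alpha\lambda_\alpha(a_\alpha-a'_\alpha)\big(\Phi_\alpha(a)-\Phi_\alpha(a')\big)\ge0\tag{3}$$
for all positive $a,a'$ and all $\lambda\in[1,\Lambda]^n$. Define $H_\Phi(\mu)=(\mu-f)\cdot\Phi(\mu)$.

**Lemma 1.** *For every network and every potential,*
$$\sigma-\langle H_\Phi\rangle=\sum_eJ_e\cdot\big(\Phi(a_e)-\Phi(a'_e)\big)\ge0 .\tag{4}$$

*Proof.* We have $\Phi(a_e)-\Phi(a'_e)=\ln(k_e^+/k_e^-)\mathbf 1+\Phi(P_y)-\Phi(P_{y'})$. Multiply by $J_e$, sum over $e$, and use (1). Each summand is nonnegative by (3). ∎

No other constraint limits the payoff.

**Theorem 1.** *For every $f$, every benefit matrix and every $\kappa>0$,*
$$F(\kappa)=\min_\Phi\ \sup_\mu\Big[\max_i\sum_\alpha E_{i\alpha}\mu_\alpha-\kappa^{-1}H_\Phi(\mu)\Big],$$
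*where $\Phi$ ranges over potentials and $\mu$ over positive probability vectors.*

The proof is in Appendix A.

We shall check (3) in differential form. At a belief $P=\mu$, write a variation as $dP=\mu\circ v$. Put $\bar v=\sum_\alpha\mu_\alpha v_\alpha=d\ln|P|$. For a continuous $\Phi$ with the required homogeneity, (3) follows by integration if
$$\sum_\alpha\lambda_\alpha\mu_\alpha v_\alpha\,d\Phi_\alpha\ge0\tag{5}$$
holds along every segment, except at finitely many points.

### B. A second law for finite specificity

Let $p_\alpha$ be the law of the internal state given $\alpha$. The learning rate of [2,3] is, in our setting,
$$\mathcal L=\sum_{\alpha,\alpha'}f_\alpha f_{\alpha'}D(p_\alpha\|p_{\alpha'})=\langle(\mu-f)\cdot\ln\mu\rangle .$$
Convexity of relative entropy and data processing give $\mathcal L\ge I$. The known inequality $\sigma\ge\mathcal L$ is the case $\Phi=\ln P$ of Lemma 1.

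**Theorem 2.** *Every network satisfies $\sigma\ge\coth^2(\Delta/4)\,\mathcal L$. No larger constant holds for all environments.*

*Proof.* Let $c=\coth^2(\Delta/4)$ and $\Phi_\alpha=c\ln P_\alpha-(c-1)\ln|P|$. Put
$$s=(\sqrt c+1)^2=\Lambda(\sqrt c-1)^2,\qquad \varrho=s/\lambda_\alpha .$$
The quadratic form $cv_\alpha^2-(c-1+\varrho)v_\alpha\bar v+\varrho\bar v^2$ has discriminant $(\varrho-s)(\varrho-s/\Lambda)\le0$. Therefore
$$\lambda_\alpha v_\alpha\big(cv_\alpha-(c-1)\bar v\big)\ge s\,\bar v(v_\alpha-\bar v).$$
Averaging with weights $\mu_\alpha$ gives (5), and $\langle H_\Phi\rangle=c\mathcal L$. Appendix D shows that a single switch approaches equality. ∎

### C. Exact cost for two environmental states

Let $\mathcal C(p)$ be the infimum of $\liminf\sigma$ over sequences of networks whose codes $p(i|\alpha)$ converge to $p$. For $0<u<1$, define
$$\chi=\frac{(\Lambda-1)^2}{\Lambda},\qquad S=\sqrt{1+\chi u(1-u)},$$
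$$\psi(u)=\frac2\chi\left[\frac{(2u-1)(1+S)}{u(1-u)}+(\chi+4)\Big(\operatorname{artanh}(2u-1)+\operatorname{artanh}\frac{2u-1}{S}\Big)\right].$$
Differentiation gives
$$\psi'(u)=\frac{(1+S)^2}{\chi\,u^2(1-u)^2}=\frac{S+1}{S-1}\,\frac1{u(1-u)} .\tag{6}$$

**Theorem 3.** *Let $n=2$, and let all $p(i|\alpha)$ be positive. If $u_i$ is the posterior probability of $\alpha=1$ given response $i$, then*
$$\mathcal C(p)=\sum_ip(i)\,(u_i-f_1)\big(\psi(u_i)-\psi(f_1)\big).$$

*Proof of the lower bound.* Write $\mu=(u,1-u)$ and
$$\rho=\sqrt\Lambda,\qquad R_1=\sqrt{\Lambda u+1-u},\qquad R_2=\sqrt{u+\Lambda(1-u)} .$$
Parametrize $v$ by $(X,Y)$, and define $d\Phi$, as follows:
$$\begin{aligned}
v_1&=\frac{\rho X+Y}{\rho R_1+R_2},&v_2&=\frac{\rho Y+X}{\rho R_2+R_1},\\
d\Phi_1&=\frac{\rho X-Y}{\rho R_1-R_2},&d\Phi_2&=\frac{\rho Y-X}{\rho R_2-R_1}.
\end{aligned}\tag{7}$$
At $(X,Y)=(R_1,R_2)$, both $v$ and $d\Phi$ equal $(1,1)$. Hence $d\Phi_\alpha-\bar v$ is a function of $u$ times $v_1-v_2=du/[u(1-u)]$. So (7) integrates to a smooth $\Phi$ with the required homogeneity.

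Since $\Lambda R_1^2-R_2^2=(\Lambda^2-1)u$, and symmetrically for $1-u$,
$$\mu_1v_1\,d\Phi_1=\frac{\Lambda X^2-Y^2}{\Lambda^2-1},\qquad \mu_2v_2\,d\Phi_2=\frac{\Lambda Y^2-X^2}{\Lambda^2-1}.$$
The sum in (5) thus equals $X^2$ for $\lambda=(\Lambda,1)$ and $Y^2$ for $\lambda=(1,\Lambda)$. Every allowed $\lambda$ is a nonnegative combination of these two, so $\Phi$ is a potential.

Using $R_1R_2=\rho S$ and $R_1^2+R_2^2=\Lambda+1$, we find
$$(S+1)(v_1-v_2)=(S-1)\,d(\Phi_1-\Phi_2)=\frac{(\Lambda-1)(XR_2-YR_1)}{\rho(\Lambda+1)}.\tag{8}$$
By (6), $\Phi_1-\Phi_2=\psi$ up to a constant. Lemma 1 now gives $\sigma\ge\langle(u-f_1)\psi(u)\rangle$.

The function $u^2\psi'=\chi^{-1}[(1+S)/(1-u)]^2$ is increasing, so $u\psi(u)$ is convex. Since $\psi(1-u)=-\psi(u)$, the function
$$(u-f_1)\psi(u)=f_2\,u\psi(u)+f_1(1-u)\psi(1-u)$$
is also convex. Apply Jensen's inequality to the states that share a response, and use continuity in $p$. This proves the lower bound. ∎

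Appendix B constructs networks that approach this bound. Note that the cost diverges at perfect accuracy, although $I$ never exceeds $\ln2$.

## IV. The coding transition for many nutrients

From now on the benefits are diagonal: $E_{i\alpha}=E_\alpha\delta_{i\alpha}$, with $0<E_\alpha\le1$. Put $g_\alpha=f_\alpha E_\alpha$, and assume the labelling gives $g_1>g_2\ge\dots\ge g_n$. For a set $A$, write $g(A)$ and $f(A)$ for the sums over $A$.

The best constant response earns $g_1$. Call a network *profitable* if $G-\sigma/\kappa>g_1$. The coding transition point $\kappa^*$ is the infimum of the values of $\kappa$ at which a profitable network exists.

### A. Rare states are not cheap

Let $x_\alpha=\mu_\alpha/f_\alpha$ and $q_\alpha=(x_\alpha-1)_+$. Suppose a continuous vector function $\phi$ of the belief satisfies
$$\sum_\alpha\lambda_\alpha\mu_\alpha v_\alpha\,d\phi_\alpha\ge-K\bar v^2\tag{9}$$
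along every segment, except at finitely many points. Then $\ln P+\phi/K$ is a potential, because $\sum\lambda_\alpha\mu_\alpha v_\alpha^2\ge\bar v^2$. As $\mathcal L\ge0$, Lemma 1 gives
$$\langle(\mu-f)\cdot\phi\rangle\le K\sigma.\tag{10}$$

**Lemma 2.** *For every $\alpha$ and $0<t\le1$,*
$$\big\langle|x_\alpha-1|\,1_{\{|x_\alpha-1|\ge t\}}\big\rangle\le\frac{\Lambda\sigma}{2t}.$$

*Proof.* Take $\phi_\alpha=-1/\mu_\alpha$ and set the other components to zero. The left side of (9) is $\lambda_\alpha v_\alpha(v_\alpha-\bar v)\ge-\Lambda\bar v^2/4$. Since $\langle x_\alpha\rangle=1$, (10) reads
$$\langle(x_\alpha-1)^2/x_\alpha\rangle\le\Lambda\sigma/4 .$$
Finally, $|x-1|\ge t$ implies $|x-1|/x\ge t/2$. ∎

The frequency $f_\alpha$ does not appear in this bound. A network may, however, share its dissipation among many nutrients. The next lemma, proved in Appendix C, limits what sharing can achieve. Set
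$$\omega=6\sqrt\Lambda,\qquad\eta=\frac1{2\omega}.$$

**Lemma 3.** *Every network satisfies*
$$\Big\langle\max_\alpha\,g_\alpha q_\alpha\ln_+(q_\alpha^\omega/g_\alpha)\Big\rangle\le C\sigma.\tag{11}$$
*For every nonempty set $B$ and $0<t\le1$, it also satisfies*
$$\Big\langle\max_{\alpha\in B}\,g_\alpha q_\alpha1_{\{q_\alpha\ge t\}}\Big\rangle\le C\sigma\Big(g(B)+\frac{g_1|B|^{1-2\eta}}t\Big).\tag{12}$$

Near-ties with the best response need separate treatment. Define the relative gaps $\epsilon_i=1-g_i/g_1$, and put
$$\Theta=g_1\max\Big\{\frac{i^{1-\eta}}{\epsilon_i}:\ i=2,\ \text{or }i>2\text{ and }\epsilon_i\le\tfrac12\Big\}.$$

**Theorem 4.**

*(a) Every network whose responses lie in $A$ satisfies*
$$G-g_1\le C\sigma\Big[\Theta+\min\Big\{g(A),\frac1{\ln(1/g_1)}\Big\}\Big].$$

*(b) For every $A$ with $|A|\ge2$, some network with responses in $A$ has*
$$G\ge g(A)/10,\qquad\sigma\le C\big(1+f(A)\ln|A|\big).$$

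*(c) If $\epsilon_2\le\frac18\tanh(\Delta/2)$, some network with two responses has $G-g_1\ge g_1\epsilon_2$ and $\sigma\le C\epsilon_2^2$.*

Parts (b) and (c) are constructions, given in Appendix D.

*Proof of (a).* We have $G-g_1=\langle g_ix_i-g_1x_1\rangle$ with $i=i(y)$. For $i\ne1$,
$$\begin{aligned}
g_ix_i-g_1x_1&=g_i(x_i-1)+g_1(1-x_1)-g_1\epsilon_i\\
&\le g_iq_i1_{\{q_i\ge\epsilon_i/2\}}+g_1|x_1-1|\,1_{\{|x_1-1|\ge\epsilon_2/2\}}.
\end{aligned}$$
By Lemma 2, the last term has average at most $\Lambda\sigma\Theta$. It remains to bound
$$\Gamma(B)=\Big\langle\max_{i\in B}g_iq_i1_{\{q_i\ge\epsilon_i/2\}}\Big\rangle,\qquad B\subset\{2,\dots,n\}.$$

By Lemma 2 again, the indices with $\epsilon_i>1/2$ contribute at most $2\Lambda\sigma g(B)$. Divide the remaining indices into blocks $B_j$ on which $2^j\le i<2^{j+1}$. For a nonempty block, (12) with $t=\epsilon_{2^j}/2$ gives
$$\Gamma(B_j)\le C\sigma\big(g(B_j)+2^{-j\eta}\Theta\big).$$
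Summing over $j$,
$$\Gamma(B)\le C\sigma\big(\Theta+g(B)\big).\tag{13}$$
This proves the bound with $g(A)$.

For the logarithmic bound, put $t=g_1^\eta$. If $t>1/4$, it follows from $g(A)\le1$. Otherwise let $B_0=\{i\ge2:\epsilon_i\le2t\}$. If this set is nonempty, it has the form $\{2,\dots,k\}$ with $kg_1\le2$. Hence
$$\Theta\ge\frac{g_1k^{1-\eta}}{2t}=\frac{(kg_1)^{1-\eta}}2\ge\frac{g(B_0)}4 .$$
So (13) gives $\Gamma(B_0)\le C\sigma\Theta$. For the other indices, $q_i\ge\epsilon_i/2$ implies $q_i^\omega/g_i\ge g_1^{-1/2}$. By (11), they contribute at most $C\sigma/\ln(1/g_1)$. ∎

### B. The three classes of tails

Following [1], let the pairs $(h_\alpha,E_\alpha)$ be independent and identically distributed, and set $f_\alpha=h_\alpha/\sum_{\alpha'}h_{\alpha'}$. We assume that $h>0$ has finite mean and that $0<E\le1$. The product $Z=hE$ has a density $Q$ whose upper tail is asymptotic to a positive constant times one of the following.

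- **(i) Bounded:** $(z_0-z)^{\beta-1}$ at the upper endpoint $z_0$, with $\beta>0$.
- **(ii) Light-tailed:** $\exp(-z^\delta)$, with $\delta>0$.
- **(iii) Power law:** $z^{-1-a}$, with $a>1$.

We keep $\Lambda$ fixed as $n\to\infty$. The notation $X_n\asymp b_n$ means that $X_n/b_n$ and its reciprocal are bounded in probability.

**Theorem 5.** *In class (i) with $\beta\le1$, we have $\kappa^*\asymp n^{1-1/\beta}$. In class (i) with $\beta>1$, and in classes (ii) and (iii),*
$$\kappa^*\asymp\ln n .$$
*In these latter cases there are constants $\gamma,c_1,c_2>0$, depending on $\Lambda$ and on the law of $(h,E)$, such that the following hold with probability tending to 1, for all $\kappa\le n^\gamma$.*

*(a) The response set $A$ of every profitable network satisfies $g(A)\ge c_1/\kappa$. In particular, if $\kappa=O(\ln n)$, then*
$$|A|\ge n/(\ln n)^{O(1)} .$$

*(b) Suppose also that $E$ is bounded away from zero and that $\kappa\ge c_2\ln n$. Then every set $A$ with $g(A)\ge c_2/\kappa$ supports a profitable network.*

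*Proof.* By the law of large numbers, $\sum h_\alpha\asymp n$ and $\sum g_\alpha$ tends to a positive constant. Appendix E gives the following orders in probability.

| Class | $g_1$ | $\epsilon_2$ | Upper bound on $\Theta$ |
|---|---|---|---|
| (i) | $n^{-1}$ | $n^{-1/\beta}$ | $\max\{n^{1/\beta-1},n^{-\eta}\}$ |
| (ii) | $n^{-1}(\ln n)^{1/\delta}$ | $(\ln n)^{-1}$ | $n^{-\eta}(\ln n)^{1+1/\delta}$ |
| (iii) | $n^{1/a-1}$ | $1$ | $n^{1/a-1}$ |

Theorem 4(a) gives $1/\kappa^*\le C[\Theta+1/\ln(1/g_1)]$, which yields all the lower bounds on $\kappa^*$. Part (b), applied to the set of all nutrients, gives $\kappa^*=O(\ln n)$. In class (i), part (c) gives $\kappa^*\le C\epsilon_2/g_1\asymp n^{1-1/\beta}$.

Outside the case $\beta\le1$, choose $\gamma>0$ so that $n^\gamma\Theta\to0$ in probability. By Theorem 4(a), a profitable network has $\Theta+g(A)>1/(C\kappa)$. Hence $g(A)\ge c_1/\kappa$. Now take $s>1$ with $\mathbb EZ^s<\infty$. Hölder's inequality gives $g(A)=O\big((|A|/n)^{1-1/s}\big)$, uniformly in $A$. This proves (a).

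For (b), we have $f(A)=O(g(A))$ and $\kappa g_1\le\kappa\Theta\le1$. The network of Theorem 4(b) therefore has
$$G-g_1-\frac\sigma\kappa\ \ge\ \frac{g(A)}{10}-O\Big(\frac{1+g(A)\ln n}{\kappa}\Big).$$
This is positive when $c_2$ is large. ∎

### C. Discussion

The two prices lead to different thresholds.

| Tail of $Q$ | Price $I$, from [1] | Price $\sigma$ |
|---|---|---|
| Bounded, $\beta\le1$ | $n^{-1/\beta}$ | $n^{1-1/\beta}$ |
| Bounded, $\beta>1$ | $n^{-1/\beta}$ | $\ln n$ |
| Light | $1/\ln n$ | $\ln n$ |
| Power law, $a>1$ | does not vanish | $\ln n$ |

As an example, let $h$ and $E$ be independent and uniform on intervals bounded away from zero, so that $\beta=2$. With mutual information as the price, a second response appears at $\kappa\sim n^{-1/2}$. With entropy production as the price, no network codes profitably until $\kappa$ is of order $\ln n$. At a large multiple of $\ln n$, the smallest profitable repertoire has of order $n/\ln n$ responses.

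The network of Theorem 4(b) shows why. One monitor asks whether any of $k$ nutrients is present. Its leak reactions cost an amount of order 1, however rare those nutrients are. Identification runs only after an alarm, and costs of order $(k/n)\ln k$. The benefit is of order $k/n$. The ratio of cost to benefit is thus $n/k+\ln k$, and small repertoires cannot recover the fixed cost.

## V. Conclusion

For catalytic networks of finite specificity, the tradeoff between benefit and dissipation is governed exactly by the potentials (3). The resulting cost is not a multiple of mutual information. In the ensembles studied here, apart from bounded laws with $\beta\le1$, nutrient diversity raises the coding threshold, and coding begins with a large repertoire.

The asymptotic results hold at fixed $\Lambda$, and very specific catalysts may require large $n$ before they apply. They do not cover sensors that draw free energy from the signal. We have not determined the constant in $\kappa^*\asymp\ln n$, or how the remaining responses are recruited after the initial jump.

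## VI. Appendix

### A. Proof of the variational formula

Lemma 1 shows that every potential bounds $F(\kappa)$ from above as claimed. We construct one that attains the bound.

*Routing currents.* A *type* is a triple $(\lambda,a,a')$ joining two distinct beliefs $\mu=a/|a|$ and $\mu'=a'/|a'|$. With weight $w\ge0$, it carries the current $J=w\lambda\circ(a-a')$ and costs $(\mathbf 1\cdot J)\ln(|a|/|a'|)$.

Call $\mu$ and $\mu'$ *close* if all ratios $\mu_\alpha/\mu'_\alpha$ lie in $(\Lambda^{-1/2},\Lambda^{1/2})$. For such a pair, consider the convex cone generated by the currents. Its closure contains all vectors $\lambda\circ\mu$ and $-\lambda\circ\mu'$, and hence neighbourhoods of both $\sqrt\Lambda\,\mu$ and $-\sqrt\Lambda\,\mu$. The cone is therefore $\mathbb R^n$. So finitely many types generate every current between a close pair. Fix such a generating set for each close pair.

*A finite program.* Fix $n$ beliefs, called anchors, whose convex hull is a neighbourhood of $f$ in the simplex. Let $\mathcal V$ be a finite set of beliefs that contains $f$ and the anchors and is connected by close pairs. Take a finite set of types on $\mathcal V$ that includes the generating types. Put $b(\mu)=\kappa\max_i\sum_\alpha E_{i\alpha}\mu_\alpha$.

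Consider the linear program that maximizes $\sum m_\mu b(\mu)$ minus the total cost. Its variables are a probability vector $m$ on $\mathcal V$ and the weights. Its constraints are that the net inflow at each $\mu$ equals $m_\mu(\mu-f)$.

There is a feasible point at which all variables are positive. Indeed, choose $m>0$ with mean $f$, give every type weight 1, and route the remaining imbalance along a spanning tree of close pairs. Mixing any feasible point with a small multiple of this one produces a network, by Section II. The value of the program is therefore at most $\kappa F(\kappa)$.

Linear programming duality now supplies vectors $\phi(\mu)\in\mathbb R^n$ such that
$$b(\mu)-(\mu-f)\cdot\phi(\mu)\le\kappa F(\kappa)\tag{14}$$
on $\mathcal V$, and such that $\Phi(s\mu)=\phi(\mu)+(\ln s)\mathbf 1$ satisfies (3) for the chosen types. We may normalize $\mathbf 1\cdot\phi(f)=0$.

*Compactness.* For each belief $\mu$, fix a chain of close pairs from $f$ to $\mu$. If $\mathcal V$ contains this chain, the inequalities (3) for its generating types bound $\phi(\mu)-\phi(f)$ by a constant depending only on $\mu$. The inequalities (14) at the anchors then bound $\phi(f)$.

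Thus every finite family of the constraints (3) and (14) can be satisfied within one fixed product of compact balls. By Tychonoff's theorem, all of them can be satisfied at once. When $a$ and $a'$ are proportional, (3) is automatic. The resulting $\Phi$ is the required potential. ∎

### B. The optimal network for two states

By continuity we may assume that the $u_i$ are distinct. Take a fine grid $u^{(0)}<\dots<u^{(N)}$ in a fixed compact subinterval of $(0,1)$. Let it contain all the $u_i$, with $u^{(0)}<f_1<u^{(N)}$. Give the grid points positive probabilities $m_j$ with mean $f_1$, close in total variation to the masses $p(i)$ at $u_i$. Assign response $i$ to $u_i$, and arbitrary responses to the other points.

Equation (1) holds if the current from $u^{(j)}$ to $u^{(j+1)}$ is $(c_j,-c_j)$, where
$$c_j=\sum_{l>j}m_l(u^{(l)}-f_1)\in(0,1).$$

Let $\mu$ be the belief at $u^{(j)}$. Join it to the next grid point by two reactions with $a=\mu$ and $a'=\mu-\varepsilon\,\mu\circ v$. Here $v$ is given by (7), with
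$$(X,Y)=(0,1),\ \ \lambda=(\Lambda,1),\qquad\text{or}\qquad(X,Y)=(-1,0),\ \ \lambda=(1,\Lambda).$$
In both cases $v_1<v_2$, by (8). We can therefore choose $\varepsilon>0$, of the order of the grid spacing, so that $a'$ has belief $u^{(j+1)}$.

The two currents are $\varepsilon\rho(\rho\pi_1,\pi_2)$ and $-\varepsilon\rho(\pi_1,\rho\pi_2)$, each with its own $\varepsilon$, where
$$\pi_1=\frac{\mu_1}{\rho R_1+R_2},\qquad\pi_2=\frac{\mu_2}{\rho R_2+R_1}.$$
Since $\rho>1$, a combination with positive weights $O(1/\varepsilon)$ equals $(c_j,-c_j)$. This defines a network.

For both reactions the quadratic form (5) vanishes. Each therefore contributes $O(1/\varepsilon)\,O(\varepsilon^3)$ to (4). The total is of the order of the mesh, so $\sigma$ tends to the value stated in Theorem 3. ∎

### C. Potentials for many rare states

Both parts of Lemma 3 follow from one construction. Take positive weights $w_\alpha$ on a set $B$, with $\sum w_\alpha\le1$, and a number $0<T\le1$.

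Let $\ell$ be a nonzero $C^1$ function on $[0,\infty)$ such that $\ell(0)=0$, $0\le\ell'(z)\le z$, and $\ell'(z)/z$ is nonincreasing. Put $m(z)=\int_0^zs\,\ell'(s)\,ds$. Then
$$\ell'^3\le z^2\ell'\le3m,\qquad m\le z\ell.\tag{15}$$

If some $q_\alpha$ with $\alpha\in B$ is positive, define $\tau>0$ as the unique solution of
$$M:=\sum_Bw_\alpha m(z_\alpha)=(\tau/T)^\omega,\qquad z_\alpha=q_\alpha/\tau.\tag{16}$$
Set $\phi_\alpha=(w_\alpha/f_\alpha)\ell(z_\alpha)$ on $B$, and $\phi_\alpha=0$ elsewhere. By the implicit function theorem, $\phi$ is $C^1$ in this region.

On the convex set where $q_\alpha=0$ for all $\alpha\in B$, set $\phi=0$. As this set is approached, $\tau\to0$, and (16) forces $z_\alpha\to0$. So $\phi$ is continuous, and it suffices to check (9) where $\tau>0$.

All sums below run over the $\alpha\in B$ with $q_\alpha>0$. Put
$$\zeta=\frac{d\tau}\tau,\qquad V=\sum\lambda w\ell'\,(dz)^2,\qquad W=\sum wx^2\ell' .$$
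We have $\mu_\alpha v_\alpha=f_\alpha(dx_\alpha+x_\alpha\bar v)$ and $dx_\alpha=\tau\,dz_\alpha+\tau z_\alpha\zeta$. The left side of (9) is therefore
$$\tau V+\tau\zeta\sum\lambda wz\ell'\,dz+\bar v\sum\lambda wx\ell'\,dz.\tag{17}$$
Differentiating (16) gives $\sum wz\ell'\,dz=\omega M\zeta$. By (15) and the Cauchy–Schwarz inequality,
$$|\zeta|\le\frac{\sqrt{3MV}}{\omega M},\qquad\Big|\sum\lambda wz\ell'\,dz\Big|\le\sqrt{3\Lambda MV}.$$
Since $\omega=6\sqrt\Lambda$, the middle term of (17) is at least $-\tau V/2$. Hence (17) is at least
$$\frac{\tau V}2-|\bar v|\sqrt{\Lambda WV}\ \ge\ -\frac{\Lambda W}{2\tau}\,\bar v^2.\tag{18}$$

We need two more consequences of (15). First,
$$H:=(\mu-f)\cdot\phi=\sum wq\,\ell(z)\ \ge\ \tau M=\tau^{\omega+1}/T^\omega.\tag{19}$$
Second, if $\tau\le T$, then Jensen's inequality and $\omega\ge3$ give
$$\sum w\ell'\le(3M)^{1/3}\le\frac{3\tau}{2T}.\tag{20}$$

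*Proof of (11).* Take $B=\{1,\dots,n\}$, $w=g$, $T=1$ and $\ell=\frac12\ln(1+z^2)$. Both $m$ and $z^2\ell'$ are at most $z$, and $\sum g_\alpha q_\alpha\le\sum\mu_\alpha=1$. Thus $\tau^{\omega+1}=\tau M\le1$.

Using $x^2\le2+2\tau^2z^2$ and (20), we get $W\le3\tau+2\tau=5\tau$. By (10) and (18), $\langle H\rangle\le5\Lambda\sigma/2$.

Fix $\alpha$ with $q_\alpha>0$, and put $R=H/(g_\alpha q_\alpha)$. Then $R\ge\ell(z_\alpha)\ge\ln(q_\alpha/\tau)$. Together with (19), this gives
$$(q_\alpha e^{-R})^{\omega+1}\le\tau^{\omega+1}\le Rg_\alpha q_\alpha\le e^Rg_\alpha q_\alpha .$$
Hence $(\omega+2)R\ge\ln(q_\alpha^\omega/g_\alpha)$, which proves (11).

*Proof of (12).* Take $w_\alpha=g_\alpha/g(B)$, and let $w_*$ be the largest weight. Choose
$$T=\min\{1,\,t\,w_*^{-1/\omega}\},\qquad\ell'(z)=z(1-z)_+ .$$
Since $m<1$, we have $\tau\le T$. Also $x_\alpha\le2$ wherever $\ell'(z_\alpha)\ne0$. So (20) gives $W\le6\tau/T$, and therefore $\langle H\rangle\le3\Lambda\sigma/T$.

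Suppose $q_\alpha\ge t$. If $q_\alpha\ge\tau$, then $\ell(z_\alpha)=1/6$ and $H\ge w_\alpha q_\alpha/6$. Otherwise (19) gives $H\ge q_\alpha(t/T)^\omega\ge w_*q_\alpha$. The left side of (12) is thus at most $18\Lambda\sigma g(B)/T$. Finally,
$$g(B)\,w_*^{1/\omega}\le g_1|B|^{1-1/\omega},$$
and $1/\omega=2\eta$. ∎

### D. Networks that attain the bounds

*A switch.* This is the push–pull motif [5–7] with leak reactions. Fix signs $\xi_\alpha=\pm1$ and a number $0<\theta<1$. The switch has states $s=\pm1$ and one reaction for each $\varsigma=\pm1$. That reaction sends $-\varsigma$ to $\varsigma$ at rate $k(1+\theta)$, and back at rate $k(1-\theta)$. Both rates are multiplied by $\Lambda$ when $\xi_\alpha=\varsigma$.

Put $r=\tanh(\Delta/2)$ and $\nu=2k(\Lambda+1)$. In a fixed environment, the mean of $s$ relaxes to $\theta r\xi_\alpha$ at rate $\nu$. With $\bar\xi=\sum f_\alpha\xi_\alpha$, the stationary state has
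$$\mathbb E[s|\alpha]=\theta r\,\frac{\nu\xi_\alpha+\bar\xi}{\nu+1},\qquad\sigma=\nu\theta\operatorname{artanh}\theta\,\Big(1-r^2\,\frac{\nu+\bar\xi^2}{\nu+1}\Big).\tag{21}$$

Take two equiprobable states with opposite signs, and $\nu=(1-r^2)^{-1/2}$. As $\theta\to0$, we have $\mathcal L\sim[\theta r\nu/(\nu+1)]^2$, so
$$\sigma/\mathcal L\to\big(1+\sqrt{1-r^2}\big)^2/r^2=\coth^2(\Delta/4).$$
This proves the sharpness in Theorem 2.

*Proof of Theorem 4(c).* Take $\xi_1=-1$, $\xi_2=1$, $\nu=1$ and $\theta=4\epsilon_2/r\le1/2$. Use response 2 when $s=1$ and response 1 otherwise. By (21),
$$G-g_1=g_2\,\mathbb P(s=1|2)-g_1\,\mathbb P(s=1|1)\ge g_1\Big(\frac{\theta r}2-\epsilon_2\Big)=g_1\epsilon_2,$$
and $\sigma\le\theta\operatorname{artanh}\theta\le C\epsilon_2^2$. ∎

*Proof of Theorem 4(b).* Write $u_0=f(A)$. We first build a gate whose rates depend only on whether $\alpha\in A$, and which satisfies
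$$\sigma_{\rm gate}\le C,\qquad\mathbb P({\rm on})\le4u_0,\qquad\mathbb P({\rm on}\,|\,\alpha\in A)\ge2/5 .$$
If $u_0\ge1/4$, leave the gate always on. Otherwise apply Theorem 3 to the two-state environment $1_{\{\alpha\in A\}}$, with posterior $1/2$ for "on" and $u_0/2$ for "off". This code has $\mathbb P({\rm on})=u_0/(1-u_0)$ and $\mathbb P({\rm on}\,|\,A)>1/2$. Its cost is at most $C$, because $\psi'(u)\le C/u^2$ for $u\le1/2$. A close enough approximating network serves as the gate.

Let $N=\lceil128r^{-2}\ln(2|A|)\rceil$. Give each $\alpha\in A$ a word $\xi_\alpha\in\{\pm1\}^N$, so that any two words differ in at least $N/4$ places. Random words do this with positive probability, since each pair fails with probability at most $e^{-N/8}$. Give the other nutrients arbitrary words.

Attach $N$ switches, one for each letter, with $\theta=1/2$ and $\nu=5\ln(8/r)$. Their reactions exist only while the gate is on. The response is an element of $A$ whose word is nearest to the vector of switch states. Each switch flips at rate at most $\nu$, and each flip contributes at most $\ln3$ to (2). Hence
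$$\sigma\le C+4u_0N\nu\ln3 .$$

Let $U$ be the time for which the gate has been on since the last redraw. Redraws into $A$ occur at rate $u_0$. Each contributes at most $1/5$ to the time during which the gate is on and $U<1/5$. Therefore
$$\mathbb P(\alpha\in A,\ {\rm on},\ U\ge1/5)\ge u_0/5 .$$
On this event the current nutrient has law $f_\alpha/u_0$.

Condition further on the histories of the environment and the gate, and on the switch states at the last redraw. The switches are then independent, and
$$\mathbb E[\xi_{\alpha j}s_j]\ge r/2-2e^{-\nu/5}=r/4 .$$
By Hoeffding's inequality, a given wrong word is at least as near as the true one with probability at most $e^{-Nr^2/128}\le1/(2|A|)$. The response is thus correct with probability at least $1/2$, and $G\ge g(A)/10$. ∎

### E. Order statistics

Let $Z_1>Z_2>\cdots$ be the ordered sample, and put $U_i=\int_{Z_i}^\infty Q$. Then $g_1\asymp Z_1/n$ and $\epsilon_i=1-Z_i/Z_1$.

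The $U_i$ are uniform order statistics. They have the joint law of $S_i/S_{n+1}$, where $S_i$ is the sum of the first $i$ terms of a sequence of independent unit exponential variables. So any fixed number of the $nU_i$ converge jointly to the $S_i$. By the strong law of large numbers, $\min_i nU_i/i$ is bounded away from zero in probability.

**Class (i).** Let $d_i=1-Z_i/z_0$. As a function of $U_i$, it is asymptotic to a constant times $U_i^{1/\beta}$ near zero, and at least a constant times $U_i^{1/\beta}$ everywhere. Since $\epsilon_i=(d_i-d_1)/(1-d_1)$, we get $\epsilon_2\asymp n^{-1/\beta}$.

With probability arbitrarily close to 1, we have $d_i\ge2d_1$ for all $i$ beyond a fixed index. Below that index we use $\epsilon_i\ge\epsilon_2$. Thus $\min_{i\ge2}\epsilon_i(n/i)^{1/\beta}$ is bounded away from zero in probability. Hence $\Theta$ is at most of order
$$n^{-1}\max_{i\le n}i^{1-\eta}(n/i)^{1/\beta}=\max\{n^{1/\beta-1},n^{-\eta}\}.$$

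**Class (ii).** The tail probability is asymptotic to a constant times $z^{1-\delta}e^{-z^\delta}$. Hence $Z_1^\delta/\ln n\to1$, and $Z_1^\delta-Z_2^\delta$ converges in law to $\ln(S_2/S_1)$. This gives $\epsilon_2\asymp1/\ln n$. Now use $\Theta\le g_1n^{1-\eta}/\epsilon_2$.

**Class (iii).** Here $Z_1\asymp n^{1/a}$, and $Z_i/Z_1$ converges in law to $(S_1/S_i)^{1/a}$ for each fixed $i$. Hence $\epsilon_2\asymp1$, and the number of indices with $\epsilon_i\le1/2$ is bounded in probability. Therefore $\Theta\asymp g_1$. ∎

## References

1. S. G. Das, M. Rao and G. Iyengar, *Cascade of transitions in molecular information theory*, arXiv:1804.03827.
2. A. C. Barato, D. Hartich and U. Seifert, *Efficiency of cellular information processing*, New J. Phys. **16**, 103024 (2014).
3. J. M. Horowitz and M. Esposito, *Thermodynamics with continuous information flow*, Phys. Rev. X **4**, 031015 (2014).
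4. S. G. Das, M. Rao and G. Iyengar, *A universal lower bound on the free energy cost of molecular measurements*, arXiv:1608.07663.
5. P. Mehta and D. J. Schwab, *Energetic costs of cellular computation*, Proc. Natl. Acad. Sci. USA **109**, 17978 (2012).
6. C. C. Govern and P. R. ten Wolde, *How biochemical resources determine fundamental limits in cellular sensing*, arXiv:1308.1449.
7. T. E. Ouldridge, C. C. Govern and P. R. ten Wolde, *Thermodynamics of computational copying in biochemical systems*, Phys. Rev. X **7**, 021004 (2017).
8. S. E. Harvey, S. Lahiri and S. Ganguli, *Universal energy-accuracy tradeoffs in nonequilibrium cellular sensing*, arXiv:2002.10567.
9. J. A. Owen, T. R. Gingrich and J. M. Horowitz, *Universal thermodynamic bounds on nonequilibrium response with biochemical applications*, arXiv:1905.07449.
10. N. Freitas, P. E. Harunari and M. Esposito, *Thermodynamic efficiency of communication channels*, arXiv:2609.25934.
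11. *The Energetic Cost of Kinetic Discrimination*, arXiv:2612.11104.
12. E. Kamenica and M. Gentzkow, *Bayesian persuasion*, Am. Econ. Rev. **101**, 2590 (2011).
13. K. Cohen, *The Theory of Isotope Separation* (McGraw-Hill, 1951).
14. O. Kedem and S. R. Caplan, *Degree of coupling and its relation to efficiency of energy conversion*, Trans. Faraday Soc. **61**, 1897 (1965).
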